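\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\mR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\begin{document}

\title{Lossless Compression of Shallow ReLU Networks:\\ Theory and Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Depth is known to make neural networks more economical for particular target functions. However, it has been unclear whether depth helps for every function, and especially for a generic function that is computed by a shallow network in the first place. We show that it does. For every fixed input dimension $d$ and every $\eta>0$, each ReLU network with one hidden layer of $r$ neurons is exactly equal, on the whole of $\mR^d$, to a ReLU network of constant depth with $O(r^{d/(d+1)+\eta})$ neurons and $O(r)$ connections. No condition is imposed on the weights. To our knowledge, a sublinear bound was previously available only for $d=1$. The construction splits the neurons into groups that act linearly at most inputs, and lets the few groups that act nonlinearly share neurons. We also show that every network with two hidden layers and $r$ connections can be rewritten with $O(r^{1-c_d})$ neurons, where $c_d>0$, and that networks of constant depth with $N$ neurons approximate the Barron class at the rate $N^{-1/2-7/(2d)+\eta}$, compared with $N^{-1/2-3/(2d)}$ for shallow networks. Lower bounds are given on the numbers of connections and neurons and, conditionally, on efficient compression in high dimensions.
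\end{abstract}

\section{Introduction}

A common explanation for the success of deep learning is that deep networks need fewer neurons than shallow ones. The explanation is supported by many separation results, see e.g.\ Eldan and Shamir (2016), Telgarsky (2016) and Yarotsky (2017). Each of them concerns targets with a special property, such as radial symmetry, repeated oscillation or smoothness, which a deep network can exploit. They leave open the possibility that depth is useless for other targets. The obvious candidate is a shallow network with generic weights. It is a sum of $r$ unrelated ridge functions, each bending along its own hyperplane, and it appears to require one neuron per hyperplane however the neurons are arranged.

The same issue arises in network compression. The number of neurons is the number of nonlinear operations in a forward pass, and in some applications, such as private inference (Ghodsi et al., 2020), it is the dominant cost. This suggests two questions: (i) Can every shallow ReLU network be replaced, without any error, by a deeper one with far fewer neurons? and (ii) can this be done without increasing the order of the number of connections? We answer both in the affirmative for every fixed input dimension.

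For a single input variable the answers are known. A shallow network is then a linear spline, and a spline with $r$ knots on an interval can be represented by two hidden layers of width $O(\sqrt r)$; see Daubechies et al.\ (2022) and the related interpolation result of Shen et al.\ (2019). These are the closest earlier results. They rely on the ordering of the knots, which has no counterpart for hyperplanes that cross each other. In higher dimensions, Lu et al.\ (2017) asked how efficiently depth can substitute for width. Hanin (2019) and Vardi et al.\ (2022) gave general conversions of wide networks into narrow and deep ones, but these spend at least one neuron on each original neuron. Among shallow networks no saving is possible: Dereich and Kassing (2022) showed that a minimal representation has between $r$ and $r+2$ neurons if the function bends along $r$ hyperplanes.

On the other hand, there is a large literature on removing neurons approximately or under favorable conditions. Random sampling (Barron, 1993) and its geometric refinements (Matou\v{s}ek, 1996; Bach, 2017; Siegel and Xu, 2024) reduce the width at the price of an error proportional to the total size of the weights. Serra et al.\ (2020) compress without error by detecting neurons whose state never changes on the input domain. None of these methods gives an exact reduction of a generic network on $\mR^d$.

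This paper shows that $O(r^{d/(d+1)+\eta})$ neurons and $O(r)$ connections always suffice, at a depth that does not depend on $r$. Consequently, depth gives a polynomial saving for every individual target whose shallow approximations require a growing number of neurons. A polynomial saving also holds for sparsely connected networks with two hidden layers. The order of the number of connections in our main theorem is optimal. We do not determine the optimal exponent for the number of neurons when $d\ge2$; our lower bound on it is $1/2$.

The construction borrows two tools from the theory of data structures. The first is the simplicial partition of Matou\v{s}ek (1992), which was designed for range searching. Geometric partitions also underlie the approximation results cited above, and range searching was used by Song et al.\ (2021) to accelerate the training of a given network. The second is the count-min sketch of Cormode and Muthukrishnan (2005). Sharing neurons among features that are rarely active is familiar from work on computation in superposition (H\"anni et al., 2024; Adler and Shavit, 2024), where sparse activity is an assumption on the input. Our contribution is to create sparse activity in an arbitrary network at every input, in a form that a continuous network can exploit exactly.

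Section 2 states the theoretical results. Section 3 describes the construction, and Section 4 works through an example. Section 5 discusses what remains open. The proofs are collected in the supplementary material.

\section{Lossless Compression: Theory}

\subsection{ReLU Networks and Their Size}

Let $\sigma(u)=\max\{u,0\}$, applied to vectors coordinate by coordinate. A network with $H$ hidden layers computes
\[
f=A_{H+1}\circ\sigma\circ A_H\circ\cdots\circ\sigma\circ A_1:\ \mR^d\to\mR,
\]
where $A_1,\ldots,A_{H+1}$ are affine maps. Skip connections are not used. The number of \emph{neurons} is the total number of hidden units, and the number of \emph{connections} is the total number of nonzero weights and biases. A network is \emph{shallow} if $H=1$, that is, if
\begin{equation}\label{shallow}
f(x)=a_0+\sum_{i=1}^r a_i\,\sigma(h_i(x))
\end{equation}
for real numbers $a_i$ and affine functions $h_i$. Two networks are \emph{equivalent} if they agree at every point of $\mR^d$. We write $[n]=\{1,\ldots,n\}$.

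\subsection{Compression of Shallow Networks}

Our main result contains an integer $J$, which controls a trade-off between the number of neurons and the other two measures of size.

\begin{theorem}\label{main}
For every $d\ge1$ there is a constant $C_d$ such that, for all integers $r,J\ge1$, every shallow network on $\mR^d$ with $r$ neurons is equivalent to a network with $3+\lceil\log_2J\rceil$ hidden layers, at most
\[
C_d\,J\,r^{\frac{d}{d+1}+\frac dJ}
\]
neurons, and at most $C_dJr$ connections. In particular, one can achieve either of the following:
\begin{itemize}
\item[(i)] for any fixed $\eta>0$, constant depth, $O(r^{d/(d+1)+\eta})$ neurons and $O(r)$ connections;
\item[(ii)] depth $O(\log\log r)$, $O(r^{d/(d+1)}\log r)$ neurons and $O(r\log r)$ connections.
\end{itemize}
\end{theorem}

The proof is given in Section S1. We add three remarks.

\begin{remark}
The hyperplanes $\{h_i=0\}$ may be generic or arbitrarily degenerate, the coefficients may have any signs and sizes, and the input is unbounded. The theorem also applies to a shallow network whose activation is a fixed continuous piecewise linear function with finitely many pieces, since such a network has the form (\ref{shallow}) with $O(r)$ terms.
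\end{remark}

\begin{remark}
The conclusion depends on the activation function. Under genericity conditions, a $\tanh$ network is determined by the function it computes, including its architecture (Fefferman, 1994). In contrast, no sufficiently wide shallow ReLU network is a smallest representation of its function.
\end{remark}

\begin{remark}
The last $\lceil\log_2J\rceil$ layers only compute minima of $J$ numbers. If these are computed with two hidden layers, as in the recent preprint of Brunck et al.\ (2026), then five hidden layers suffice in part (i) for all $d$ and $\eta$. We do not use that result.
\end{remark}

\subsection{Compression of Sparse Networks with Two Hidden Layers}

A sparsely connected network can have nearly as many neurons as connections, so pruning weights does not by itself make the number of neurons much smaller than the number of surviving weights. For two hidden layers, such a reduction can always be obtained by changing the architecture.

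\begin{theorem}\label{two}
For every $d\ge1$ there are constants $c_d>0$ and $C_d$ such that every network on $\mR^d$ with two hidden layers and at most $r$ connections is equivalent to a network with at most $C_d$ hidden layers and at most $C_dr^{1-c_d}$ neurons.
\end{theorem}

The proof, in Section S2, uses a version of Theorem \ref{main} for sums of maxout units, which is stated as Theorem S1. We have not tried to optimize $c_d$.

\subsection{Consequences for Approximation}

Fix a target $f$ and any norm in which the error is measured. Let $N_H(f,\epsilon)\ge1$ be the smallest number of neurons with which a network with $H$ hidden layers attains error $\epsilon$. Theorem \ref{main}(i) gives constants $H$ and $C$, depending only on $d$ and $\eta$, such that
\begin{equation}\label{instance}
N_H(f,\epsilon)\le C\,N_1(f,\epsilon)^{\frac d{d+1}+\eta}\qquad\text{for all $f$ and all $\epsilon$.}
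\end{equation}
Thus $N_H(f,\epsilon)/N_1(f,\epsilon)\to0$ whenever $N_1(f,\epsilon)\to\infty$, provided that $\eta<1/(d+1)$. Unlike the usual depth separations, (\ref{instance}) assumes nothing about $f$.

The class most closely tied to shallow networks is the Barron, or variation, class. Let $\Omega=[0,1]^d$, and let $\mathcal B$ consist of the functions
\[
f(x)=\int\sigma(w\cdot x+b)\,d\mu(w,b),
\]
where $\mu$ is a signed measure of total variation at most one on $\{\|w\|_2=1,\ |b|\le\sqrt d\}$. Shallow networks with $N$ neurons approximate $\mathcal B$ in $L^2$ at the rate $N^{-1/2-3/(2d)}$, which is sharp when the outer coefficients are bounded in $\ell_1$ (Siegel and Xu, 2024).

\begin{theorem}\label{barron}
For all $d\ge1$ and $\eta>0$ there are constants $H$ and $C$ such that, for every $f\in\mathcal B$ and $N\ge1$, some network $g$ with at most $H$ hidden layers and at most $N$ neurons satisfies
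\[
\|f-g\|_{L^2(\Omega)}\le C\,N^{-\frac12-\frac7{2d}+\eta}.
\]
\end{theorem}

The proof, in Section S3, combines Theorem \ref{main} with a smoothing argument and the approximation theorem of Lu et al.\ (2021). Without Theorem \ref{main}, the same argument gives $6$ in place of $7$.

\subsection{Limits of Compression}

The first lower bound is a parameter count, and it holds at any depth.

\begin{theorem}\label{lower}
For all $d,r\ge1$ there is a shallow network on $\mR^d$ with $r$ neurons such that every equivalent network has at least $r(d+1)$ connections, and its number $N$ of neurons satisfies $(N+1)(N+d+1)\ge r(d+1)$.
\end{theorem}

Hence the number of connections in Theorem \ref{main}(i) has the optimal order, and $N$ is at least of order $\sqrt r$ for fixed $d$.

Our savings deteriorate as $d$ increases. For the networks of Theorem \ref{two}, no efficient procedure is likely to avoid this. The \emph{orthogonal vectors conjecture}, a consequence of the strong exponential time hypothesis (Williams, 2005), states that for every $\epsilon>0$ there is a $c$ such that no algorithm decides in time $O(n^{2-\epsilon})$ whether two lists of $n$ vectors in $\{0,1\}^{c\log_2n}$ contain an orthogonal pair, one vector from each list.

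We call an algorithm an \emph{$(\eta,K)$-compressor in dimension $d$} if it does the following. Its input is $r$ and a network on $\mR^d$ with two hidden layers and at most $r$ connections, whose parameters are integers in $[-r,r]$. In time $O(r^K)$ it returns an equivalent network with $O(r^{1-\eta})$ neurons, depth $r^{o(1)}$, and rational parameters of $r^{o(1)}$ bits.

\begin{theorem}\label{ov}
If the orthogonal vectors conjecture holds, then for all $\eta\in(0,1)$ and $K\ge1$ there is a dimension $d$ in which no $(\eta,K)$-compressor exists.
\end{theorem}

Both theorems are proved in Section S4.

\section{Lossless Compression: Construction}

We now explain the network behind Theorem \ref{main}. By rescaling, removing an affine term and treating the two signs separately, we may assume that $f=\sum_ia_i\sigma(h_i)$, where $a_i>0$ and the $h_i$ are distinct points of a $d$-dimensional affine space of affine functions. An input $x$ defines the hyperplane $\{h:h(x)=0\}$ in this space, which separates the neurons that fire at $x$ from the others.

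The partition theorem splits the points $h_i$ into $t$ groups of about $s=r/t$ points. Each group is enclosed in a polytope with $O(1)$ vertices, and any hyperplane crosses only $O(t^{1-1/d})$ of these polytopes. We call the vertices $\ell_{ck}$ of the polytope of group $c$ its \emph{anchors}. A member of the group can be written as $h_i=\sum_k\theta_{ik}\ell_{ck}$ with $\theta_{ik}>0$, and then
\begin{equation}\label{split}
\sigma(h_i)=\sum_k\theta_{ik}\sigma(\ell_{ck})-\min\Big\{\sum_k\theta_{ik}\sigma(\ell_{ck}),\ \sum_k\theta_{ik}\sigma(-\ell_{ck})\Big\}.
\end{equation}
Summed over $i$, the first terms form a shallow network with $O(t)$ neurons. The second term is a nonnegative correction. It vanishes unless the anchors take both signs at $x$, in which case we call the group \emph{active}. Therefore only $O(r/t^{1/d})$ corrections are nonzero at any input. Balancing this number against $t$ gives $t=r^{d/(d+1)}$.

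It remains to compute these corrections without reserving a neuron for each of them. A program would branch on the set of active groups, but a ReLU network is continuous, and an approximate branch would cause errors near the switching boundaries. We avoid branching in two steps. First, we truncate the values $\sigma(\pm\ell_{ck})$ so that they all vanish when the group is inactive, while the minimum in (\ref{split}) is unchanged at every input. Second, we hash the groups into buckets and let all groups in a bucket feed the same neurons. Since all signals are nonnegative, a collision can only increase the result. The minimum over $J$ hash functions is therefore exact as soon as one of them separates the group from the other active groups. Only $O(t^d)$ sets of active groups can occur, so one choice of hash functions works for all inputs. Algorithm \ref{alg} summarizes the construction.

\begin{algorithm}[ht]
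\caption{Lossless Compression of a Shallow Network}\label{alg}
\begin{algorithmic}
\STATE Input: $f=\sum_ia_i\sigma(h_i)$, normalized as above, and an integer $J$.
\STATE (i) {\it Grouping}: Form groups of size between $s=\lceil r^{1/(d+1)}\rceil$ and $2s$, with anchors $\ell_{ck}$ and convex coefficients $\theta_{ik}>0$. Set $M=1/\min_{i,k}\theta_{ik}$.
\STATE (ii) {\it Anchors} (layer 1): Compute $\sigma(\ell_{ck})$ and $\sigma(-\ell_{ck})$.
\STATE (iii) {\it Truncation} (layer 2): Compute
$\tilde e^{\pm}_{ck}=\min\{\sigma(\pm\ell_{ck}),\,M\sum_{k'}\sigma(\mp\ell_{ck'})\}$.
If $i$ is the $\nu$-th member of group $c$, put $y^\pm_{c\nu}=a_i\sum_k\theta_{ik}\tilde e^\pm_{ck}$. Put $y^\pm_{c\nu}=0$ if there is no such member.
\STATE (iv) {\it Sharing} (layer 3): Choose maps $\pi_1,\ldots,\pi_J$ from groups to buckets as in Section S1.2. For each $l\in[J]$ and each bucket $b$, compute
\[
U_{lb}=\sum_{\nu=1}^{2s}\min\Big\{\sum_{c:\pi_l(c)=b}y^+_{c\nu},\ \sum_{c:\pi_l(c)=b}y^-_{c\nu}\Big\}.
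\]
\STATE (v) {\it Decoding} (remaining layers): Output
$\sum_c\sum_{i\in c}a_i\sum_k\theta_{ik}\sigma(\ell_{ck})-\sum_c\min_{l\in[J]}U_{l,\pi_l(c)}$.
\end{algorithmic}
\end{algorithm}

The quantities $y^\pm_{c\nu}$ are linear combinations and do not occupy neurons. The parameters of the original network are thus stored in the weights between the second and third hidden layers.

\section{An Illustrative Example}

Let $d=2$, $z\ge2$ and $r=z^3$, and consider $f(x)=\sum_{i=1}^ra_i\sigma(w_i\cdot x+1)$ with $a_i>0$. Suppose that each open square of the $z\times z$ grid on $[0,1]^2$ contains $z$ of the vectors $w_i$, in arbitrary positions. The squares can serve as the groups, and the anchors are the functions $v\cdot x+1$, where $v$ runs over the $(z+1)^2$ grid points.

The line $\{w:w\cdot x+1=0\}$ meets fewer than $2z$ open squares, so fewer than $2z$ groups are active at any $x$. With $4z$ buckets, a random hash function makes a given group collide with another active group with probability less than $1/2$. The anchors have at most $2(z+1)^4+1$ sign patterns, so there are at most $11z^6$ pairs consisting of a group and a possible active set. Hence $J=\lceil\log_2(22z^6)\rceil$ independent hash functions work simultaneously for all $x\in\mR^2$ with probability at least $1/2$. The third layer computes $4Jz^2$ minima, and the whole network has $O(r^{2/3}\log r)$ neurons.

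The example also shows that the result is asymptotic. Even here, the construction saves nothing until $z$ is at least several hundred.

\section{Discussion}

We have shown that, in any fixed dimension, every sufficiently wide shallow ReLU network is redundant: a few more layers remove all but a polynomially small fraction of its neurons, leave the function unchanged, and increase the number of connections by at most a constant factor. The redundancy arises because a low-dimensional input produces few activation patterns, and it requires no structure in the weights.

The main remaining question is the optimal exponent for $d\ge2$, which lies between $1/2$ and $d/(d+1)$. The crossing bound in the partition theorem is tight, so an improvement would require a different construction. It is also open whether Theorem \ref{two} extends to three or more hidden layers. Finally, we have not bounded the weights of the compressed network. The constant $M$ in Algorithm \ref{alg} is large when a neuron lies close to the boundary of its polytope, and it would be useful to know what can be achieved with weights of moderate size.

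\newpage
\section*{Supplementary Material}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\renewcommand{\thelemma}{S\arabic{lemma}}

Section S1 proves a general compression theorem and deduces Theorem \ref{main}. Sections S2, S3 and S4 treat two hidden layers, approximation rates and lower bounds, respectively.

\section{Proofs on Compression of Shallow Networks}

\subsection{Basic Facts}

A hyperplane \emph{crosses} a relatively open convex set if it meets the set and does not contain it.

\begin{lemma}[Partition theorem of Matou\v{s}ek, 1992]\label{partition}
Let $P$ be a set of $r$ points in $\mR^q$, and let $2\le s<r$ be an integer. There are a partition $P=P_1\cup\cdots\cup P_t$ with $s\le|P_c|<2s$ and relatively open simplices $\Delta_c\supset P_c$ such that every hyperplane crosses at most $C_q(r/s)^{1-1/q}$ of the simplices. The simplices may be unbounded or of dimension less than $q$.
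\end{lemma}

No general position is assumed. The original statement is for $q\ge2$; for $q=1$, one sorts the points and encloses consecutive blocks in disjoint open intervals. We also use the standard fact that $n\ge1$ affine functions on $\mR^d$ realize at most $C_dn^d$ sign vectors in $\{-,0,+\}^n$.

Networks will be assembled from the identities
\[
u=\sigma(u)-\sigma(-u),\qquad \min\{u,v\}=\sigma(u)-\sigma(-u)-\sigma(u-v).
\]
The first carries a number through a layer with two neurons. By the second, a binary tree computes the minimum, or the maximum, of $n$ numbers with $\lceil\log_2n\rceil$ hidden layers and $O(n)$ neurons and connections. Each input of the tree enters $O(1)$ neurons, and its output is a linear combination of $O(1)$ neurons. When the inputs of one tree are linear combinations of the outputs of others, these combinations are absorbed into the weights. They cost no neurons or layers, and $O(1)$ connections per nonzero coefficient.

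\subsection{A General Theorem for Sums of Maxout Units}

For a tuple $p=(h_1,\ldots,h_m)$ of affine functions on $\mR^d$, regarded as a point of $\mR^{m(d+1)}$, we call $u_p(x)=\max_{j\in[m]}h_j(x)$ a \emph{maxout unit of rank $m$}.

\begin{theorem}\label{general}
Let $m\ge2$, and let $p_1,\ldots,p_r$ lie in an affine subspace $F\subset\mR^{m(d+1)}$ of dimension $q\ge1$. Put $\tau=r^{q/(q+1)}$. For all real $a_1,\ldots,a_r$ and every integer $J\ge1$, the function $f=\sum_ia_iu_{p_i}$ is computed on $\mR^d$ by a network with $3\lceil\log_2m\rceil+\lceil\log_2J\rceil$ hidden layers, at most $CJ\tau^{1+(d+1)/J}$ neurons and at most $CJr$ connections. The constant $C$ depends only on $d$ and $m$.
\end{theorem}

\begin{proof}
All constants below depend only on $d$ and $m$. We merge equal points, discard zero terms, and compute the terms with positive and with negative coefficients by two parallel networks. Since the bounds increase with $r$, we may assume that the $p_i$ are distinct and that all $a_i>0$. If $r\le2$, we compute the units directly and carry their sum through the remaining layers. Assume now that $r\ge3$.

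\medskip\noindent{\it Step 1: Grouping.}
Apply Lemma \ref{partition} in $F$ with $s=\lceil r^{1/(q+1)}\rceil$. The number $t$ of groups satisfies $ts\le r$ and $t\le\tau$. We write $i\in c$ if $p_i\in P_c$.

Intersect each $\Delta_c$ with an open cube of $F$ that contains all the points. The result is the relative interior of a bounded polytope with $O(1)$ vertices, which we denote by $v_{ck}=(\ell_{ck1},\ldots,\ell_{ckm})$. A point in the relative interior of a polytope is a convex combination of all the vertices with positive coefficients. Hence, for $i\in c$,
\[
p_i=\sum_k\theta_{ik}v_{ck},\qquad\theta_{ik}>0,\qquad\sum_k\theta_{ik}=1.
\]
Define the following functions of $x$:
\[
\mu_{ck}=\max_j\ell_{ckj},\qquad e_{ckj}=\mu_{ck}-\ell_{ckj}\ge0,\qquad S_{cj}=\sum_ke_{ckj},\qquad R_c=\min_jS_{cj}.
\]
For $i\in c$ we have
\[
u_{p_i}=\max_j\sum_k\theta_{ik}\ell_{ckj}=\sum_k\theta_{ik}\mu_{ck}-D_i,\qquad\text{where}\quad D_i=\min_j\sum_k\theta_{ik}e_{ckj}.
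\]
Since $\theta_{ik}\le1$, we have $0\le D_i\le R_c$. Summing over $i$ gives
\begin{equation}\label{decomp}
f=G-\sum_{c=1}^tE_c,\qquad G=\sum_{c,k}\Big(\sum_{i\in c}a_i\theta_{ik}\Big)\mu_{ck},\qquad E_c=\sum_{i\in c}a_iD_i.
\end{equation}

\medskip\noindent{\it Step 2: Few groups are active.}
Let $T(x)=\{c:R_c(x)>0\}$. We claim that, for some constants $C_0,C_1\ge1$,
\begin{equation}\label{active}
|T(x)|\le\kappa:=C_0\tau^{1-1/q}\ \text{ for all }x,\qquad\#\{T(x):x\in\mR^d\}\le C_1\tau^d.
\end{equation}
Let $c\in T(x)$, and choose $j$ to maximize $\sum_k\ell_{ckj}(x)$. Since $S_{cj}(x)>0$, there are $k$ and $j'$ with $\ell_{ckj}(x)<\ell_{ckj'}(x)$. By the choice of $j$, the opposite strict inequality holds at some other vertex. Thus the affine function $(h_1,\ldots,h_m)\mapsto h_j(x)-h_{j'}(x)$ on $F$ takes both signs on $\Delta_c$. Its zero set is then a hyperplane of $F$ that crosses $\Delta_c$. For a given $x$ there are at most $m^2$ such hyperplanes, so Lemma \ref{partition} gives the first bound.

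Next, $c\notin T(x)$ if and only if some $j$ satisfies $\ell_{ckj}(x)\ge\ell_{ckj'}(x)$ for all $k$ and $j'$. Hence $T(x)$ is determined by the signs of the $O(t)$ affine functions $\ell_{ckj}-\ell_{ckj'}$, which gives the second bound.

\medskip\noindent{\it Step 3: Truncation.}
Let $M=1/\min_{i,k}\theta_{ik}\ge1$ and $\tilde e_{ckj}=\min\{e_{ckj},MR_c\}$. These functions are nonnegative, and they vanish at $x$ whenever $c\notin T(x)$. We claim that, at every $x$,
\begin{equation}\label{trunc}
\min_j\sum_k\theta_{ik}\tilde e_{ckj}=D_i\qquad(i\in c).
\end{equation}
The left side is at most $D_i$, because truncation decreases each term. For the other direction, fix $j$. If $\tilde e_{ckj}=e_{ckj}$ for all $k$, the $j$-th sum is unchanged and is at least $D_i$. Otherwise it contains a term $\theta_{ik}MR_c\ge R_c\ge D_i$. This proves (\ref{trunc}).

\medskip\noindent{\it Step 4: Hashing.}
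Let $B=\min\{t,\lceil2C_1\kappa\tau^{(d+1)/J}\rceil\}$. We claim that there are maps $\pi_1,\ldots,\pi_J:[t]\to[B]$ such that
\begin{equation}\label{isolate}
\text{for all $x$ and $c$, some $l\in[J]$ has $\pi_l(c')\ne\pi_l(c)$ for all $c'\in T(x)\setminus\{c\}$.}
\end{equation}
If $B=t$, take the identity maps. Otherwise choose all values $\pi_l(c)$ independently and uniformly. For a fixed $c$ and a fixed set $T$ of size at most $\kappa$, the probability that every $l$ fails is at most
\[
(\kappa/B)^J\le(2C_1)^{-1}\tau^{-(d+1)}.
\]
By (\ref{active}), at most $C_1\tau^{d+1}$ pairs $(c,T(x))$ occur. So (\ref{isolate}) holds with probability at least $1/2$, and we fix maps for which it holds.

\medskip\noindent{\it Step 5: Exact decoding.}
Order the members of each group. For $\nu\in[2s]$, put $y_{c\nu j}=a_i\sum_k\theta_{ik}\tilde e_{ckj}$ if $i$ is the $\nu$-th member of group $c$, and $y_{c\nu j}=0$ if there is no such member. By (\ref{trunc}), $E_c=\sum_\nu\min_jy_{c\nu j}$. For $l\in[J]$ and $b\in[B]$, define
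\[
Z_{lb\nu}=\min_{j\in[m]}\sum_{c:\pi_l(c)=b}y_{c\nu j},\qquad U_{lb}=\sum_{\nu=1}^{2s}Z_{lb\nu}.
\]
Fix $x$ and $c$. Since all the $y$'s are nonnegative, $U_{l,\pi_l(c)}\ge E_c$ for every $l$. For the index $l$ given by (\ref{isolate}), every other group $c'$ in the bucket of $c$ lies outside $T(x)$. All its values $y_{c'\nu j}$ vanish, so $U_{l,\pi_l(c)}=E_c$. Together with (\ref{decomp}), this shows that
\begin{equation}\label{final}
f=G-\sum_{c=1}^t\min_{l\in[J]}U_{l,\pi_l(c)}\qquad\text{on }\mR^d.
\end{equation}

\medskip\noindent{\it Step 6: Size of the network.}
We compute (\ref{final}) in four stages.
\begin{itemize}
\item[(a)] Compute all $\mu_{ck}$ and carry all $\ell_{ckj}$. This takes $\lceil\log_2m\rceil$ layers and $O(t)$ neurons and connections. The functions $e_{ckj}$, $S_{cj}$ and $G$ are linear in the outputs. From here on, $G$ is carried by two neurons per layer.
\item[(b)] Since $MS_{cj}\ge e_{ckj}$, the value $\tilde e_{ckj}$ is the minimum of the $m$ numbers $e_{ckj}$ and $MS_{cj'}$, $j'\ne j$. All these minima take $\lceil\log_2m\rceil$ layers and $O(t)$ neurons and connections.
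\item[(c)] The $2sBJ$ values $Z_{lb\nu}$ take $\lceil\log_2m\rceil$ layers and $O(sBJ)$ neurons. Their arguments are linear in the $\tilde e_{ckj}$, and each pair $(i,l)$ contributes $O(1)$ nonzero coefficients. As $sB\le st\le r$, this stage has $O(Jr)$ connections.
\item[(d)] The $t$ minima in (\ref{final}) take $\lceil\log_2J\rceil$ layers and $O(tJ)$ neurons. Each of their $tJ$ arguments is a sum of $2s$ outputs of stage (c). So this stage and the output have $O(tJs)=O(Jr)$ connections.
\end{itemize}
Finally, $t\le\tau$ and $s\tau^{1-1/q}\le2r^{1/(q+1)}r^{(q-1)/(q+1)}=2\tau$. Hence $sB=O(\tau^{1+(d+1)/J})$, which gives the stated number of neurons.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Discard the terms of (\ref{shallow}) in which $h_i$ is identically zero. Choose a linear functional $\lambda$ on the $(d+1)$-dimensional space of affine functions such that $\lambda(h_i)\ne0$ for all remaining $i$. Using $\sigma(h)=\sigma(-h)+h$ and positive homogeneity, write
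\[
f=h_0+\sum_ia_i'\sigma(h_i'),\qquad\lambda(h_i')=1,
\]
where $h_0$ is affine. Each $\sigma(h_i')$ is the maxout unit of the pair $(0,h_i')$, and these pairs lie in the affine space $F=\{(0,h):\lambda(h)=1\}$ of dimension $d$. Apply Theorem \ref{general} with $m=2$ and $q=d$, for which $\tau^{1+(d+1)/J}=r^{d/(d+1)+d/J}$, and carry $h_0$ with two neurons per layer. Parts (i) and (ii) follow by taking $J=\lceil d/\eta\rceil$ and $J=\lceil\log_2(2r)\rceil$, respectively.
\end{proof}

\section{Proofs on Networks with Two Hidden Layers}
\setcounter{lemma}{1}

The following lemma is a variant of a result of Wang and Sun (2005). We include a proof because we need to count the terms.

\begin{lemma}\label{radon}
The maximum of $n$ affine functions on $\mR^d$ is a linear combination of at most $n^{d+2}$ maxout units of rank $d+2$.
\end{lemma}

\begin{proof}
Suppose that $n\ge d+3$. By Radon's theorem in $\mR^{d+1}$, the functions can be split into two nonempty families $I$ and $I'$ whose convex hulls intersect. Thus, at each $x$, some $h^*\in I'$ satisfies $h^*(x)\le\max_{h\in I}h(x)$. Pairing the subsets of $I'$ that differ only in $h^*$ gives
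\[
\sum_{S\subset I'}(-1)^{|S|}\max_{h\in I\cup S}h(x)=0.
\]
The term $S=I'$ is the full maximum, which is therefore a linear combination of maxima over proper subfamilies. By induction, only subfamilies of size at most $d+2$ are needed. There are at most $n^{d+2}$ of them, and each gives a unit of rank $d+2$ after entries are repeated if necessary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Write $f=b+\sum_v\beta_v\sigma(g_v)$, where there are at most $r$ terms, $g_v$ is a shallow network with $r_v$ neurons, and $\sum_vr_v\le r$. Put
\[
q=(d+1)(d+2),\qquad\gamma=\frac1{4(q+1)d(d+2)},\qquad\rho=r^\gamma.
\]
All implied constants depend only on $d$.

\medskip\noindent{\it Terms with $r_v>\rho$.}
Apply Theorem \ref{main} to each $g_v$ with $J=2d(d+1)$, and apply $\sigma$ in one more layer. The total number of neurons is of order at most
\[
\sum_{v:r_v>\rho}r_v^{1-1/(2d+2)}\le r\rho^{-1/(2d+2)}=r^{1-\gamma/(2d+2)}.
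\]

\noindent{\it Terms with $r_v\le\rho$.}
Separating positive and negative outer coefficients gives $g_v=g_v^+-g_v^-$. Both functions are convex, and affine on the cells of an arrangement of at most $\rho$ hyperplanes. Each is therefore a maximum of $O(\rho^d)$ affine functions. Since
\[
\sigma(g_v)=\max\{g_v^+,g_v^-\}-g_v^-,
\]
Lemma \ref{radon} expresses the sum of all these terms as a linear combination of $r'=O(r\rho^{d(d+2)})=O(r^{1+1/(4q+4)})$ maxout units of rank $d+2$. Apply Theorem \ref{general} with $F=\mR^q$ and $J=2(q+1)(d+1)$. The number of neurons is
\[
O\big((r')^{1-1/(2q+2)}\big)=O\big(r^{1-1/(4q+4)}\big).
\]

Both parts have depth bounded in terms of $d$. Running them in parallel, and carrying the output of the shallower one, proves the theorem with $c_d=\gamma/(2d+2)$.
\end{proof}

\section{Proofs on Approximation Rates}

We use the following case of Theorem 1.1 of Lu et al.\ (2021). For integers $s\ge1$ and $W\ge2$ and a function $\phi\in C^s(\Omega)$, there is a network of depth at most $C_{d,s}$ and width at most $C_{d,s}W\log W$ whose uniform distance from $\phi$ on $\Omega$ is at most $C_{d,s}\|\phi\|_{C^s(\Omega)}W^{-2s/d}$.

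\begin{proof}[Proof of Theorem \ref{barron}]
We may assume that $\mu\ne0$. Fix $\xi\in(0,1)$ and an integer $W\ge2$, and put $\delta=W^{-(2-\xi)/d}$ and $r=\lceil W^{1+1/d}\rceil$. Constants below depend only on $d$ and $\xi$. Let $\psi$ be a smooth even probability density supported on the unit ball. Let $\psi_\delta(x)=\delta^{-d}\psi(x/\delta)$, and define $T\phi=\phi-\phi*\psi_\delta$.

For $\phi(x)=\sigma(w\cdot x+b)$ with $\|w\|_2=1$, the Lipschitz property gives $|T\phi|\le\delta$. Moreover, $T\phi(x)=0$ if $|w\cdot x+b|\ge\delta$, since convolution with $\psi_\delta$ preserves affine functions. Hence $\|T\phi\|^2_{L^2(\Omega)}\le C\delta^3$.

Draw $r$ independent pairs $(w_i,b_i)$ from $|\mu|/\|\mu\|$, and let $\varepsilon_i$ be the value of $d\mu/d|\mu|$ at $(w_i,b_i)$. The shallow network
\[
f_r(x)=\frac{\|\mu\|}r\sum_{i=1}^r\varepsilon_i\sigma(w_i\cdot x+b_i)
\]
has expectation $f$, so independence gives $E\|T(f-f_r)\|^2_{L^2(\Omega)}\le C\delta^3/r$. Fix a realization that satisfies this bound. Then
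\[
f=f_r+(f-f_r)*\psi_\delta+T(f-f_r),\qquad\|T(f-f_r)\|_{L^2(\Omega)}\le CW^{-(d+7-3\xi)/(2d)}.
\]

By Theorem \ref{main}(i), the first term is computed exactly at constant depth with $CW^{1+\xi}$ neurons. For the second term, take $s=\lceil4d/\xi\rceil$. The function $f-f_r$ is bounded by a constant within distance one of $\Omega$, so its convolution with $\psi_\delta$ has $C^s(\Omega)$ norm at most $C\delta^{-s}$. The cited theorem approximates it at constant depth with $CW\log W$ neurons and error
\[
C\delta^{-s}W^{-2s/d}=CW^{-\xi s/d}\le CW^{-4}.
\]
Since $(d+7)/(2d)\le4$, the sum of the two networks has at most $CW^{1+\xi}$ neurons and error at most $CW^{-(d+7-3\xi)/(2d)}$. Take $W$ of order $N^{1/(1+\xi)}$ and $\xi$ small enough in terms of $\eta$. For $N$ below a constant, the zero network suffices.
\end{proof}

\section{Proofs on Lower Bounds}

\subsection{Proof of Theorem \ref{lower}}

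\begin{proof}
Let $f=\sum_{i=1}^r\sigma(h_i)$, where the $r(d+1)$ coefficients of the $h_i$ are algebraically independent over $\mathbb Q$. The hyperplanes $\{h_i=0\}$ are then distinct. Take any equivalent network, and let $\mathbb K$ be the field generated over $\mathbb Q$ by its nonzero parameters.

Every open cell of the arrangement contains an open set on which this network has a fixed activation pattern. On that set the network is affine with coefficients in $\mathbb K$, so the same holds for $f$ on the whole cell. The affine pieces of $f$ on two cells that are adjacent across $\{h_i=0\}$ differ by $\pm h_i$. Hence $\mathbb K$ contains all $r(d+1)$ coefficients. Its transcendence degree is at least $r(d+1)$ and at most the number of connections. The second claim follows because a network with $N$ neurons has at most $(N+1)(N+d+1)$ parameters.
\end{proof}

\subsection{Proof of Theorem \ref{ov}}

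The proof follows the strategy of grouping and batch evaluation of Abboud et al.\ (2015). We use a result of Lotti and Romani (1983): for every $\xi>0$ there is an integer $K'$ such that an $N\times N$ matrix and an $N\times N^{K'}$ matrix can be multiplied with $O(N^{K'+1+\xi})$ arithmetic operations.

\begin{proof}
Suppose that $(\eta,K)$-compressors exist in all dimensions. Let $\xi=\eta/4$, choose $K'$ as above, and put $\gamma=1/(4\max\{K,K'\})$. Consider two lists of $n$ vectors in $\{0,1\}^{c\log_2n}$, where $c$ is an arbitrary constant and $n$ is large. Split the first list into $O(n/g)$ groups of size at most $g=\lceil n^\gamma\rceil$.

Split the coordinates into $d=\lceil2c/(\xi\gamma)\rceil$ blocks of length at most $\xi\gamma\log_2n$. Encode a vector $y$ of the second list by $x\in\mathbb Z^d$, where the binary digits of $x_j$ are the $j$-th block of $y$. Thus $0\le x_j<g^\xi$. For a vector $a$ of the first list, linear interpolation in each $x_j$ gives
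\[
a\cdot y=\sum_{j=1}^d\ \sum_{0\le k<g^\xi}\alpha_{ajk}\,\sigma(x_j-k)
\]
with integers $\alpha_{ajk}=O(\log n)$. The number of vectors in a group that are orthogonal to $y$ equals $\sum_a\sigma(1-a\cdot y)$. As a function of $x$, this is a network with two hidden layers and at most $r=O(g^{1+\xi})$ connections. Compressing the networks of all groups takes time $O(ng^{2K})=O(n^{3/2})$. Each resulting network has at most $N$ neurons, where $N$ is of order $g^{(1+\xi)(1-\eta)}$.

Evaluate each compressed network at all $n$ encoded inputs, layer by layer, in batches of $N^{K'}\le n$ inputs. Its depth and the bit lengths of its parameters are $n^{o(1)}$, so all intermediate values and all factors by which rounding errors are amplified are at most $2^{n^{o(1)}}$. Arithmetic with $n^{o(1)}$ bits therefore determines the integer outputs exactly. The time per group is $n^{1+o(1)}N^{1+\xi}$. Since $(1+\xi)^2(1-\eta)\le1-\eta/2$, the total time is $n^{2-\gamma\eta/2+o(1)}$. This exponent does not depend on $c$, which contradicts the conjecture.
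\end{proof}

\section*{References}
\begin{description}\small
\item Abboud, A., Williams, R. and Yu, H. (2015). More applications of the polynomial method to algorithm design. \emph{SODA}.
\item Adler, M. and Shavit, N. (2024). On the complexity of neural computation in superposition. arXiv:2409.15318.
\item Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. \emph{Journal of Machine Learning Research}, 18.
\item Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39.
\item Brunck, F., Hertrich, C., Ruess, K., Stade, J. and Yehudayoff, A. (2026). Two ReLU layers is all you need. arXiv:2610.28587.
\item Cormode, G. and Muthukrishnan, S. (2005). An improved data stream summary: the count-min sketch and its applications. \emph{Journal of Algorithms}, 55.
\item Daubechies, I., DeVore, R., Foucart, S., Hanin, B. and Petrova, G. (2022). Nonlinear approximation and (deep) ReLU networks. \emph{Constructive Approximation}, 55.
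\item Dereich, S. and Kassing, S. (2022). On minimal representations of shallow ReLU networks. \emph{Neural Networks}, 148.
\item Eldan, R. and Shamir, O. (2016). The power of depth for feedforward neural networks. \emph{COLT}.
\item Fefferman, C. (1994). Reconstructing a neural net from its output. \emph{Revista Matem\'atica Iberoamericana}, 10.
\item Ghodsi, Z., Veldanda, A. K., Reagen, B. and Garg, S. (2020). CryptoNAS: private inference on a ReLU budget. \emph{NeurIPS}.
\item Hanin, B. (2019). Universal function approximation by deep neural nets with bounded width and ReLU activations. \emph{Mathematics}, 7.
\item H\"anni, K., Mendel, J., Vaintrob, D. and Chan, L. (2024). Mathematical models of computation in superposition. arXiv:2408.05451.
\item Lotti, G. and Romani, F. (1983). On the asymptotic complexity of rectangular matrix multiplication. \emph{Theoretical Computer Science}, 23.
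\item Lu, J., Shen, Z., Yang, H. and Zhang, S. (2021). Deep network approximation for smooth functions. \emph{SIAM Journal on Mathematical Analysis}, 53.
\item Lu, Z., Pu, H., Wang, F., Hu, Z. and Wang, L. (2017). The expressive power of neural networks: a view from the width. \emph{NeurIPS}.
\item Matou\v{s}ek, J. (1992). Efficient partition trees. \emph{Discrete and Computational Geometry}, 8.
\item Matou\v{s}ek, J. (1996). Improved upper bounds for approximation by zonotopes. \emph{Acta Mathematica}, 177.
\item Serra, T., Kumar, A. and Ramalingam, S. (2020). Lossless compression of deep neural networks. \emph{CPAIOR}.
\item Shen, Z., Yang, H. and Zhang, S. (2019). Nonlinear approximation via compositions. \emph{Neural Networks}, 119.
\item Siegel, J. W. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Foundations of Computational Mathematics}, 24.
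\item Song, Z., Yang, S. and Zhang, R. (2021). Does preprocessing help training over-parameterized neural networks? \emph{NeurIPS}.
\item Telgarsky, M. (2016). Benefits of depth in neural networks. \emph{COLT}.
\item Vardi, G., Yehudai, G. and Shamir, O. (2022). Width is less important than depth in ReLU neural networks. \emph{COLT}.
\item Wang, S. and Sun, X. (2005). Generalization of hinging hyperplanes. \emph{IEEE Transactions on Information Theory}, 51.
\item Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoretical Computer Science}, 348.
\item Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94.
\end{description}

\end{document}
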